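\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Direct Proof that the Stable Marriage Polytope is\\ Box-Totally Dual Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The stable marriage polytope of a simple bipartite graph with strict preferences has the stable matchings as its vertices. Barbato and Lancini recently showed that this polytope and Rothblum's description of it are box-totally dual integral. We give a short proof of both statements that uses only linear programming duality and two textbook facts on totally unimodular matrices. The idea is to rewrite Rothblum's system, together with any bounds on its variables, as a totally unimodular system in the partial sums along the preference lists. No rotations are needed, and the theorems of Rothblum and of Kir\'aly and Pap follow from the argument.
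\end{abstract}

\section{Introduction}

In the stable marriage problem, each vertex of a simple bipartite graph ranks its incident edges strictly, and one looks for a matching such that no two neighbors would both gain by pairing up with each other. Gale and Shapley~\cite{GS} showed that such a matching always exists. The convex hull of these matchings was described by Vande Vate~\cite{VV} for complete balanced graphs and by Rothblum~\cite{Rothblum} in general. Other proofs of the description are due to Roth, Rothblum, and Vande Vate~\cite{RRV}, Teo and Sethuraman~\cite{TS}, and K\"onemann, Pashkovich, and Toth~\cite{KPT}. On the dual side, Kir\'aly and Pap~\cite{KP} used the theory of rotations~\cite{GI} to show that Rothblum's system is totally dual integral (TDI). Their theorem was extended to certain nonbipartite instances by Chen, Ding, Hu, and Zang~\cite{CDHZ}, and recently to bipartite multigraphs by Xiao~\cite{Xiao}.

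This note concerns the stronger property of being box-TDI, in which arbitrary rational bounds may be imposed on the variables. Barbato and Lancini~\cite{BL} established it both for the stable marriage polytope and for Rothblum's system. Their proof, the only earlier one that we know of, has three stages. For complete balanced graphs, they combine the affine isomorphism with the order polytope of the rotation poset, due to Aprile, Cevallos, and Faenza~\cite{ACF}, with the characterization of box-TDI polyhedra by Chervet, Grappe, and Robert~\cite{CGR}. They reach arbitrary bipartite graphs by completing the instance and applying a projection theorem of Cook~\cite{Cook}. Finally, they pass from the polytope to the system through the Kir\'aly--Pap theorem and a second theorem of Cook.

\paragraph{Contributions.}
We prove the two results of~\cite{BL}, in the same generality, without any of the results just listed. We take as new variables the partial sums along the preference lists, and write each edge constraint of Rothblum's system in two ways. This gives a system with at most two variables per constraint, whose matrix is totally unimodular by inspection. Substituting back turns its integer dual solutions into integer dual solutions of Rothblum's system. Incomplete lists and unequal sides need no separate treatment, and the theorems of Rothblum and of Kir\'aly and Pap are obtained along the way.

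Several ingredients come from earlier work. Lemma~\ref{lem:dichotomy} is the complementary slackness property of Roth, Rothblum, and Vande Vate~\cite{RRV}; the computation by which we prove it also appears in~\cite[Lemma~3.6]{Xiao}. Lemma~\ref{lem:reverse} is the integer adjustment used in~\cite[Lemma~2.9]{Xiao}, where it is credited to~\cite{CDHZ}. The observation that complementary slackness aligns the partial sums at the two ends of an edge is the basis of the rounding method of Teo and Sethuraman~\cite{TS}, and our proof can be read as a dual version of theirs. Partial sums serve as variables in the integer programs of Delorme et al.~\cite{Delorme}, and Fleiner, Frank, and Kir\'aly~\cite{FFK} derive a rotation-free network model from the lattice of stable matchings. Xiao~\cite{Xiao} also builds dual solutions from prefixes of the preference lists, within a proof of TDIness by peeling and induction, and refers to~\cite{BL} for box-TDIness. What we add is the totally unimodular system~\eqref{sys:lifted}, which handles all edges and all bounds in one step.

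\section{Preliminaries and notation}

\subsection*{Stable matchings}
We work in the setting of~\cite{BL}. A \emph{bipartite preference system} $(G,\mathcal O)$ is a finite simple bipartite graph $G=(U,V;E)$ in which each vertex $w$ strictly ranks the set $\delta(w)$ of edges at $w$. We put $d(w)=|\delta(w)|$ and number the ranks from $1$ (best) to $d(w)$. For an edge $e=uv$, the set $\varphi(e)$ consists of $e$, the edges that $u$ prefers to $e$, and the edges that $v$ prefers to $e$. A matching is \emph{stable} when it meets $\varphi(e)$ for every $e\in E$. Taking the convex hull of the incidence vectors of all stable matchings gives the \emph{stable marriage polytope} $P_{G\mathcal O}$.

With $x(S)=\sum_{e\in S}x_e$, \emph{Rothblum's system} is
\begin{equation}\label{sys:rothblum}
\left\{\begin{array}{ll}
 x(\delta(w))\le 1 & (w\in U\cup V),\\
 x(\varphi(e))\ge 1 & (e\in E),\\
 x_e\ge 0 & (e\in E).
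\end{array}\right.
\end{equation}
Let $P\subseteq[0,1]^E$ be its solution set. By definition, the integer points of $P$ are the incidence vectors of the stable matchings. We do not assume that $P=P_{G\mathcal O}$.

\subsection*{Box-total dual integrality}
We read every system in the form $Ax\le b$, an equation standing for two opposite inequalities. An inequality $c^\top x\le\mu$ is a \emph{nonnegative integer combination} of the system if $(c^\top,\mu)=\lambda^\top(A,b)$ for some integer vector $\lambda\ge0$. A rational system is \emph{TDI} if this holds whenever $c$ is integer and $\mu=\max\{c^\top x:Ax\le b\}$ is finite; such a $\lambda$ is precisely an integer optimal dual solution. The system is \emph{box-TDI} if it is TDI after adding any bounds $\ell\le x\le h$, each bound being rational or absent. A \emph{box-TDI polyhedron} is the solution set of a box-TDI system.

We call a matrix \emph{totally unimodular} (TU) when all its minors are $0$, $1$, or $-1$. Negating columns preserves this property. Besides linear programming duality, we use only the next two classical facts; see also~\cite[Chapter~19]{Schrijver}.

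\begin{proposition}[Heller--Tompkins~\cite{HT}]\label{prp:HT}
If no row of a $\{0,\pm1\}$-matrix has two nonzero entries of the same sign, then the matrix is TU.
\end{proposition}

\begin{proposition}[Hoffman--Kruskal~\cite{HK}]\label{prp:HK}
If $A$ is TU and $b$ is rational, then $Ax\le b$ is TDI. If moreover $b$ is integer, then so is every vertex of $\{x:Ax\le b\}$.
\end{proposition}

An inequality $a^\top x\le\beta$ of a system is an \emph{implicit equality} if every solution of the system satisfies $a^\top x=\beta$. Its \emph{reverse} is the inequality $-a^\top x\le-\beta$.

\begin{lemma}\label{lem:reverse}
In a feasible rational system $Ax\le b$, the reverse of any implicit equality $a^\top x\le\beta$ is a nonnegative integer combination of the system.
\end{lemma}
\begin{proof}
The maximum of $-a^\top x$ over the system is $-\beta$, so duality gives a rational $\lambda\ge0$ with $\lambda^\top(A,b)=-(a^\top,\beta)$. Choose an integer $k\ge1$ such that $k\lambda$ is integer. Since $(a^\top,\beta)$ is a row of $(A,b)$, the required combination is
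\[
 -(a^\top,\beta)=k\lambda^\top(A,b)+(k-1)(a^\top,\beta).\qedhere
\]
\end{proof}

\section{Box-TDIness of Rothblum's system and of its polytope}
Fix a bipartite preference system $(G,\mathcal O)$ and bounds $\ell\le x\le h$, each rational or absent. We rewrite~\eqref{sys:rothblum} and these bounds as a TU system, and then carry its dual solutions back.

\subsection{The system of partial sums}

\begin{lemma}[Roth, Rothblum, and Vande Vate~\cite{RRV}]\label{lem:dichotomy}
For each edge $e$, at least one of $x_e\ge0$ and $x(\varphi(e))\ge1$ is an implicit equality of~\eqref{sys:rothblum}.
\end{lemma}
\begin{proof}
Every $x\in P$ satisfies
\[
 x(E)\le\sum_{e\in E}x_e\,x(\varphi(e))
 =\frac12\sum_{w\in U\cup V}x(\delta(w))^2
 \le\frac12\sum_{w\in U\cup V}x(\delta(w))=x(E).
\]
The first equality holds because both sides count $x_e^2$ once for each edge $e$, and $x_ef$-type products $x_ex_f$ once for each unordered pair $\{e,f\}$ of distinct adjacent edges: exactly one of $e\in\varphi(f)$ and $f\in\varphi(e)$ holds. The whole chain is therefore tight, so no point of $P$ has both $x_e>0$ and $x(\varphi(e))>1$. If these two strict inequalities held at two different points of $P$, both would hold at the midpoint.
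\end{proof}

Let $E_0$ be the set of edges $e$ such that $x_e=0$ throughout $P$. By Lemma~\ref{lem:dichotomy}, every other edge has $x(\varphi(e))=1$ throughout $P$.

Introduce a variable $y_{w,k}$ for each vertex $w$ and each $k=1,\dots,d(w)$, and let $y_{w,0}$ denote the constant $0$. Define a linear map $T$ by letting $(Tx)_{w,k}$ be the sum of $x$ over the $k$ best edges of $w$. For an edge $e=uv$ with rank $i$ at $u\in U$ and rank $j$ at $v\in V$, define the linear forms
\begin{align*}
 p_e(y)&=y_{u,i}-y_{u,i-1}, & q_e(y)&=y_{u,i}+y_{v,j-1},\\
 p'_e(y)&=y_{v,j}-y_{v,j-1}, & q'_e(y)&=y_{u,i-1}+y_{v,j}.
\end{align*}
They satisfy the identity
\begin{equation}\label{eq:key}
 p_e-p'_e=q_e-q'_e.
\end{equation}
Moreover, for every $x\in\mathbb R^E$, the substitution $y=Tx$ gives
\begin{equation}\label{eq:subst}
 p_e=p'_e=x_e,\qquad q_e=q'_e=x(\varphi(e)),\qquad y_{w,d(w)}=x(\delta(w)).
\end{equation}
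Consider the following system in the variables $y$:
\begin{equation}\label{sys:lifted}
\left\{\begin{array}{ll}
 y_{w,d(w)}\le1 & (w\in U\cup V),\\
 p_e=0,\quad p'_e=0,\quad q_e\ge1,\quad q'_e\ge1 & (e\in E_0),\\
 p_e\ge0,\quad p'_e\ge0,\quad q_e=1,\quad q'_e=1 & (e\in E\setminus E_0),\\
 \ell_e\le p_e\le h_e & (e\in E).
\end{array}\right.
\end{equation}

\begin{lemma}\label{lem:lifted}
The matrix of~\eqref{sys:lifted} is TU, and the solution set of~\eqref{sys:lifted} is $\{Tx:x\in P,\ \ell\le x\le h\}$.
\end{lemma}
\begin{proof}
Negate the columns of the variables $y_{v,j}$ with $v\in V$. Each row is then zero, a single variable up to sign, or a difference of two variables, so Proposition~\ref{prp:HT} applies.

If $x\in P$ and $\ell\le x\le h$, then $Tx$ solves~\eqref{sys:lifted} by~\eqref{eq:subst} and the choice of $E_0$. Conversely, let $y$ solve~\eqref{sys:lifted}. At $y$, the left side of~\eqref{eq:key} vanishes if $e\in E_0$, and the right side vanishes otherwise. Hence $p_e(y)=p'_e(y)$ for every edge $e$; call this value $x_e$. Summing these differences along each preference list gives $y=Tx$. By~\eqref{eq:subst}, the vector $x$ satisfies~\eqref{sys:rothblum} and the bounds.
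\end{proof}

\subsection{Back to the edge variables}

\begin{theorem}[Barbato and Lancini~\cite{BL}]\label{thm:main}
For every bipartite preference system, Rothblum's system~\eqref{sys:rothblum} is box-TDI.
\end{theorem}
\begin{proof}
Let $c\in\mathbb Z^E$ be such that $\mu=\max\{c^\top x:x\in P,\ \ell\le x\le h\}$ is finite. In particular, \eqref{sys:rothblum} is feasible. The form $\sum_e c_ep_e(y)$ has integer coefficients, and by Lemma~\ref{lem:lifted} and~\eqref{eq:subst} its maximum over~\eqref{sys:lifted} is $\mu$. By Proposition~\ref{prp:HK}, the inequality
\[
 \sum_{e\in E}c_e\,p_e(y)\le\mu
\]
is a nonnegative integer combination of~\eqref{sys:lifted}.

Substitute $y=Tx$ in this combination. By~\eqref{eq:subst}, the displayed inequality becomes $c^\top x\le\mu$. Each inequality constraint of~\eqref{sys:lifted} becomes a bound or an inequality of~\eqref{sys:rothblum}. By the choice of $E_0$, the two halves of each equation become an implicit equality of~\eqref{sys:rothblum} and its reverse. Lemma~\ref{lem:reverse} replaces each such reverse by a nonnegative integer combination of~\eqref{sys:rothblum}. Thus $c^\top x\le\mu$ is a nonnegative integer combination of~\eqref{sys:rothblum} and the bounds.
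\end{proof}

The case in which all bounds are absent is the theorem of Kir\'aly and Pap. The same case of Lemma~\ref{lem:lifted} yields Rothblum's theorem, and with it the statement about the polytope.

\begin{corollary}[Rothblum~\cite{Rothblum}; Barbato and Lancini~\cite{BL}]
For every bipartite preference system, $P_{G\mathcal O}$ equals $P$ and is box-TDI.
\end{corollary}
\begin{proof}
Without bounds, \eqref{sys:lifted} has an integer right-hand side and describes the polytope $T(P)$. Its vertices are integer by Proposition~\ref{prp:HK}. The linear map $y\mapsto(p_e(y))_{e\in E}$ sends $T(P)$ onto $P$ and integer points to integer points. Hence $P$ is the convex hull of its integer points, that is, $P=P_{G\mathcal O}$. Theorem~\ref{thm:main} now provides a box-TDI description of $P_{G\mathcal O}$.
\end{proof}

\section{Concluding remarks}
In terms of partial sums, the only constraint that needs more than two variables is $p_e=p'_e$, which says that the two ends of $e$ agree on the value of $x_e$. The proof works because this constraint can be left out: by~\eqref{eq:key}, either alternative of Lemma~\ref{lem:dichotomy} implies it.

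The bipartition matters only for the change of signs in Lemma~\ref{lem:lifted}. That step is unavailable in a general graph, and we do not address the question raised in~\cite{BL} of which nonbipartite preference systems have a box-TDI stable matching polytope.

\subsection*{Acknowledgment of AI usage}
This note, including its proofs, was written by an AI system.

\end{document}
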